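# Approximability in portfolio-based algorithm selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm portfolio is a small set of parameter settings, chosen on training instances, from which a selector later picks one setting per input. Balcan, Sandholm, and Vitercik proved that this procedure generalizes when performance on each instance is a piecewise-constant function of a real parameter with at most $t$ pieces. Their efficient portfolio construction is greedy and guarantees a $1-1/e$ fraction of the optimum, regardless of $t$. We ask how much the piecewise structure is worth computationally. Under the Unique Games Conjecture, the best polynomial-time ratio is
$$1-\frac1e+\frac{1+o(1)}{e\,t}.$$
The algorithm is deterministic, and its guarantee is unconditional. We also show that an optimal portfolio can be computed efficiently for $t\le4$, whereas the problem is NP-hard for $t\ge5$.

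## 1 Introduction

A solver's best parameter setting varies from one input to the next. A common remedy is to keep $\kappa$ complementary settings and train a selector to choose among them. Balcan, Sandholm, and Vitercik [5] analyzed this procedure when each instance's performance curve is piecewise constant with at most $t$ pieces.

Their final guarantee loses performance in three places: sampling, training the selector, and optimizing the portfolio. More data reduces the first loss and a better selector reduces the second. Neither affects the third. They can either solve an integer program or run the greedy algorithm and accept a factor of $1-1/e$. That factor is optimal for arbitrary performance functions [8], but these functions are not arbitrary. Does the assumption that makes portfolios learnable also make them easier to compute, and by how much?

Write $d=\lfloor(t-1)/2\rfloor$ and
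$$\alpha_k=1-\Big(1-\frac1k\Big)^k=1-\frac1e+\frac1{2ek}+O(k^{-2}).$$
We give an algorithm with ratio $\alpha_{d+1}$, and an exact one for $t\le4$. In contrast, the greedy ratio is already $1-1/e$ at $t=5$. Our main result is that, under the Unique Games Conjecture, it is NP-hard to achieve $\alpha_d+O(d^{-6/5}\log^2d)$ for large $d$. This determines the best possible advantage over greedy, including its leading constant.

The constant is the difficult part. The standard source of hardness, a pairwise independent distribution, overestimates the advantage by a factor of three. We instead use a distribution with a negative correlation that an algorithm could in principle exploit, and we add a positive correlation among *near misses*. Because the pieces are intervals, any solution that gains appreciably from the first correlation loses that gain to the second.

**Additional related research.** The greedy guarantee is due to Nemhauser, Wolsey, and Fisher [16]. Drygala et al. [7] observe that it is optimal for general portfolios of solutions. Ageev and Sviridenko [1] obtain the ratio $\alpha_d$ for coverage problems in which each element can be covered by at most $d$ candidates. We use their linear program and their basic inequality. Their theorem does not give a bound in terms of $t$, since a single piece can contain arbitrarily many candidates. Badanidiyuru, Kleinberg, and Lee [4] and Bhore, Chan, and Manurangsi [6] study how low dimension or geometry helps in approximating maximum coverage. We know of no earlier work that determines the dependence on the number of intervals.

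The case of one interval per instance is classical; see Peters [17] for its form in committee selection. Our rounding combines systematic sampling [13] and stratified sampling [12]. Our reduction follows the template of Khot et al. [11] and uses the invariance principle [9, 14]. The closest hardness techniques are those of Austrin and Mossel [2] for pairwise independence and of Austrin and Stanković [3] for maximum vertex coverage.

## 2 Problem formulation and road map

**Notation.** As in [5], $u_\rho(z)\in[0,1]$ is the performance of the setting $\rho\in\mathbb R$ on the instance $z$. Each *dual function* $\rho\mapsto u_\rho(z)$ is constant on each of at most $t$ intervals that partition $\mathbb R$. Throughout, $t\ge3$ and $d=\lfloor(t-1)/2\rfloor$.

**Problem formulation.** The input to the *portfolio problem* is a budget $\kappa$ and the dual functions of $N$ training instances, listed piece by piece. The goal is to maximize
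$$U(\mathcal P)=\frac1N\sum_{i=1}^N\max_{\rho\in\mathcal P}u_\rho(z_i)$$
subject to $|\mathcal P|\le\kappa$. We work with a combinatorial form of this problem.

**Definition 2.1.** An instance of *$d$-interval coverage* consists of a linearly ordered set of candidates, a budget $\kappa$, and sets $A$ of candidates with weights $w_A\ge0$. Each $A$ is a union of at most $d$ intervals. The goal is to choose at most $\kappa$ candidates so as to maximize the weight of the sets they hit.

**Lemma 2.2.** *For every $\alpha\in(0,1]$, the portfolio problem with $t$ pieces has a polynomial-time $\alpha$-approximation if and only if $d$-interval coverage does.*

The proof is in Appendix A.

**Road map.** Section 3 gives the algorithm, and Section 4 shows that it is optimal up to lower-order terms. Section 5 carries both results over to learning.

## 3 Approximation guarantees

**Theorem 3.1.** *There is a deterministic algorithm, with running time polynomial in the input size, that returns a portfolio of size at most $\kappa$ and value at least $\alpha_{d+1}$ times the optimum. For $t\le4$ it returns an optimal portfolio. For every $t\ge5$, finding an optimal portfolio is NP-hard.*

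In its randomized form, the algorithm for $d$-interval coverage is as follows.

1. Maximize $\sum_Aw_A\min\{1,\sum_{j\in A}x_j\}$ over $x\ge0$ with $\sum_jx_j=\kappa$. This is a linear program.
2. On a circle of circumference $\kappa$, give the candidates consecutive arcs of lengths $x_1,x_2,\dots$, in order.
3. Draw $s\in[0,1)$ uniformly, and cut the circle at $s,s+1,\dots,s+\kappa-1$.
4. Draw a uniform point from each of the $\kappa$ cells independently, and select the candidates that own these points.

*Proof sketch.* A union of $d$ arcs of total length at most one contains at most one cut in expectation. On average it therefore meets at most $d+1$ cells, however many candidates it contains. A convexity argument gives the ratio $\alpha_{d+1}$. The full proof is in Appendix A. ∎

The analysis uses only the number of components of the superlevel sets. The ratio $\alpha_{d+1}$ therefore also holds when every dual function has at most $d$ peaks, with any number of pieces.

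The greedy algorithm does not share this benefit, because its textbook worst case needs only five pieces. Take candidates $r_1,\dots,r_\kappa,c_1,\dots,c_\kappa$. Give $\{r_i,c_j\}$ weight $\kappa^{-2}(1-1/\kappa)^{i-1}$ and give $\{c_j\}$ weight $\kappa^{-1}(1-1/\kappa)^\kappa$. The $c_j$ together have value 1. Greedy can choose the $r_i$, whose value $\alpha_\kappa$ tends to $1-1/e$. Slightly lowering the singleton weights forces this choice.

## 4 Hardness of approximation

A *unique game* is a bipartite graph on $V\cup W$ with a permutation $\pi_{vw}$ of $[R]$ on each edge. A labeling $\psi:V\cup W\to[R]$ satisfies the edge $(v,w)$ if $\pi_{vw}(\psi(w))=\psi(v)$. Khot's Unique Games Conjecture (UGC) [10] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games where a $1-\zeta$ fraction of the edges can be satisfied from games where at most a $\zeta$ fraction can.

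**Theorem 4.1.** *Assume the UGC. There is an absolute constant $C$ such that the following holds for every sufficiently large $d$. For $d$-interval coverage with total weight at most 1, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge1-d^{-2}\qquad\text{from}\qquad\mathrm{OPT}\le\alpha_d+Cd^{-6/5}\log^2d.$$

*Proof sketch.* Each set consists of $d$ windows. The intended solution hits each window with probability $1/d$ and, up to noise, hits exactly one of them. Hits are therefore negatively correlated.

This correlation cannot be removed cheaply. Suppose $d$ pairwise independent events of probability $p<1$ cover a probability space. The number $X$ of events that occur satisfies
$$0\le\mathbb E(X-1)(d-X)=d(1-p)\big((d-1)p-1\big),$$
so $p\ge1/(d-1)$. With that budget, a random solution already has value about $1-1/e+3/(2ed)$.

We keep the negative correlation, and with small probability we make the intended solution miss the other $d-1$ windows by a common offset. The number of selected candidates in a window is a moving sum. A moving sum that stands out on one window and is nearly constant elsewhere must have summands of large norm (Lemma B.1). Hypercontractivity excludes such summands unless the solution encodes a labeling of the game. Hence any other solution does essentially no better than if its $d$ windows were hit independently. The full proof is in Appendix B. ∎

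Combining the two theorems with Lemma 2.2 answers our question.

**Corollary 4.2.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. The supremum of the ratios achievable in polynomial time for the portfolio problem with $t$ pieces is*
$$1-\frac1e+\frac1{et}+O\big(t^{-6/5}\log^2t\big).$$

## 5 Learning procedure with guarantees

Now let the training instances be drawn independently from a distribution $\mathcal D$, and put
$$\mathrm{OPT}_{\mathcal D}=\sup_{|\mathcal P|\le\kappa}\mathbb E\max_{\rho\in\mathcal P}u_\rho(z).$$
Let $\mathcal F$ be a class of selectors, each taking at most $\kappa$ values. Let $\nu$ be the Natarajan dimension of the class obtained by replacing each selector's values with their ranks.

We use the following result of [5, Section 5]. Suppose $\hat{\mathcal P}$ is an $\alpha$-approximation on the training set. Suppose also that $\hat f\in\mathcal F$ takes values in $\hat{\mathcal P}$ and has average training performance at least $U(\hat{\mathcal P})-\epsilon$. Then, with high probability,
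$$\mathbb E\,u_{\hat f(z)}(z)\ge\alpha\,\mathrm{OPT}_{\mathcal D}-\epsilon-\tilde O\Big(\sqrt{(\nu+\kappa\log t)/N}\Big).\tag{1}$$

**Corollary 5.1.** *A portfolio computed in polynomial time gives (1) with $\alpha=\alpha_{d+1}$, and with $\alpha=1$ when $t\le4$.*

*Conversely, assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $t$ be large and let $\alpha\ge\alpha_d+(C+1)d^{-6/5}\log^2d$. No learner running in time polynomial in $\kappa$, $1/\gamma$, and the instance size can return, for every family with $t$ pieces and every $\mathcal D$, a portfolio of size $\kappa$ that with probability $2/3$ satisfies*
$$\mathbb E\max_{\rho\in\hat{\mathcal P}}u_\rho(z)\ge\alpha\,\mathrm{OPT}_{\mathcal D}-\gamma.$$

*Proof.* The first claim follows from Theorem 3.1. For the second, regard an instance from Theorem 4.1 as a distribution over indicator functions, placing any missing mass on the zero function. Run the learner on samples with $\gamma=d^{-2}$ and evaluate its output exactly. This distinguishes the two cases of that theorem. ∎

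## 6 Conclusions

Piecewise structure helps with computing a portfolio as well as with generalization, but the benefit fades much faster. The sample complexity grows only logarithmically with $t$. The best advantage over greedy, assuming the UGC, shrinks like $1/(et)$, and linear programming attains it.

We have not determined the exact ratio for any fixed $t\ge5$. Semidefinite programming may help substantially when $t$ is small. It is also open whether Corollary 4.2 follows from $\mathrm P\ne\mathrm{NP}$ alone.

## A Proofs from Sections 2 and 3

*Proof of Lemma 2.2.* Given a coverage instance, identify candidate $j$ with $[j,j+1)$. Represent each set $A$ by the dual function equal to $w_A/\max_Bw_B$ on $A$ and zero elsewhere. This function has at most $2d+1\le t$ pieces, and the two objectives are proportional.

Conversely, take one candidate from each of the at most $Nt$ cells in the common refinement of the dual functions. Since
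$$\max_{\rho\in\mathcal P}u_\rho(z)=\int_0^1\mathbf 1\big[\mathcal P\text{ hits }\{\rho:u_\rho(z)>\theta\}\big]\,d\theta,$$
$U$ is a weighted coverage objective with at most $Nt$ sets. If $\kappa=1$, try every candidate.

Otherwise, guess the leftmost and rightmost members of an optimal portfolio. Select both, delete the sets they hit, and keep only the candidates strictly between them. A remaining set misses both guesses. If it has $k$ components between them, its dual function has at least $2k+1$ pieces, so $k\le d$. An $\alpha$-approximation for this residual instance with budget $\kappa-2$ gives an $\alpha$-approximation overall. ∎

*Proof of Theorem 3.1.* By Lemma 2.2, it suffices to treat $d$-interval coverage. Let $\lambda_A=\min\{1,\sum_{j\in A}x_j\}$, so that $\sum_Aw_A\lambda_A\ge\mathrm{OPT}$.

The candidates of $A$ own a union of at most $d$ arcs. Before drawing $s$, shorten these arcs to total length $\lambda_A$. Let $X_A(s)$ be the number of cuts in the shortened arcs. Then $\mathbb EX_A=\lambda_A\le1$, and the arcs meet at most $k=d+X_A(s)$ cells. By the AM–GM inequality and concavity in $\lambda_A$,
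$$\Pr[A\text{ is hit}\mid s]\ge1-(1-\lambda_A/k)^k\ge\lambda_A\alpha_k.$$

Next, $\alpha_k$ is decreasing and convex for real $k\ge1$. Indeed, for $k>1$ the function $h(k)=k\ln(1-1/k)$ satisfies
$$0\le h'(k)\le\frac1{k(k-1)},\qquad h''(k)=-\frac1{k(k-1)^2},$$
so $(e^h)''=(h''+h'^2)e^h\le0$. Jensen's inequality now gives $\mathbb E\,\alpha_{d+X_A}\ge\alpha_{d+1}$, which proves the ratio in expectation.

To derandomize, note that $\sum_Aw_A\lambda_A\alpha_{d+X_A(s)}$ is piecewise constant in $s$ with polynomially many breakpoints. Choose $s$ in its best piece. Then fix the choice in each cell by the method of conditional expectations.

If $t\le4$, then $d=1$, and we instead select the owners of the cuts themselves. An arc of length $\lambda_A\le1$ contains a cut with probability $\lambda_A$. Some $s$ therefore gives an optimal solution, and we find it by enumeration. If $t\ge5$, then $d\ge2$, and the problem contains vertex cover. ∎

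## B Proof of Theorem 4.1

Throughout, $d$ is sufficiently large and $O(\cdot)$ hides absolute constants. Set
$$\ell=\lceil d^{1/5}\rceil,\qquad L=d\ell,\qquad\beta=100\ell^2/d,\qquad I=\{0,\dots,\ell-1\}\subset\mathbb Z_L.$$

### B.1 A distribution with correlated near misses

Define a distribution $\mu$ on $(x_1,\dots,x_d)\in\mathbb Z_L^d$ as follows. Choose an index uniformly and make that entry uniform on $I$. With probability $\beta$, set all the other entries equal to a single uniform element of $I^c$. Otherwise, draw them independently and uniformly from $I^c$. This distribution is exchangeable and has uniform marginals.

Let $\Phi:\mathbb Z_L\to\mathbb R$ have mean zero, and let $m$ and $\sigma^2$ be its mean and variance on $I^c$. Its mean on $I$ is $-(d-1)m$. Conditioning on whether the chosen index lies in $\{1,2\}$ gives
$$Q(\Phi):=\mathbb E_\mu\Phi(x_1)\Phi(x_2)=-m^2+\beta(1-2/d)\sigma^2.\tag{2}$$
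Since $\mathbb E\Phi^2\ge(d-1)m^2+(1-1/d)\sigma^2$, the eigenvalues of $Q$ lie in $[-1/(d-1),\beta]$. For moving sums we have a second lower bound.

**Lemma B.1.** *If $\phi:\mathbb Z_L\to\mathbb R$ has mean zero and $\Phi(x)=\sum_{j\in I}\phi(x-j)$, then $Q(\Phi)\ge-32(\ell/d)\,\mathbb E\phi^2$.*

*Proof.* Put
$$A^2=\sum_x\phi(x)^2=L\,\mathbb E\phi^2,\qquad B^2=\sum_{x\notin I}(\Phi(x)-m)^2\le L\sigma^2.$$
Fix $x\in I$ and let $S_j=\sum_{i=1}^x\phi(j\ell+i)$. The identity $\Phi(y)-\Phi(y-1)=\phi(y)-\phi(y-\ell)$ gives
$$S_j-S_{j-1}=\Phi(j\ell+x)-\Phi(j\ell).\tag{3}$$
For $1\le|j|<\ell$, both arguments on the right lie outside $I$.

The sums $S_0,\dots,S_{\ell-1}$ involve at most $\ell^2$ entries of $\phi$, each once. By Cauchy–Schwarz, one of these sums has absolute value at most $A$. Telescoping (3) from that sum and applying Cauchy–Schwarz again gives
$$|S_0|\le A+2\sqrt\ell B.$$
The same argument on $S_{-1},\dots,S_{-\ell}$ gives the same bound for $|S_{-1}|$. Comparing $\Phi(0)$ with $\Phi(-1)$ gives $|\Phi(0)-m|\le2A+B$. Hence (3) with $j=0$ yields
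$$|\Phi(x)-m|\le4A+5\sqrt\ell B.$$

The average of $\Phi(x)-m$ over $I$ is $-dm$, so $d^2m^2\le32A^2+50\ell B^2$. Therefore
$$m^2\le32\frac\ell d\,\mathbb E\phi^2+50\frac{\ell^2}d\sigma^2.$$
Substitute this into (2) and use $\beta(1-2/d)\ge50\ell^2/d$. ∎

### B.2 A Gaussian estimate

For a function $H$ of a standard Gaussian vector, let $H_n$ be its Hermite component of degree $n$. Hypercontractivity [15] states that $\|\sum_nr^nH_n\|_{s'}\le\|H\|_s$ whenever $1<s\le s'$ and $r^2\le(s-1)/(s'-1)$.

Suppose $0\le H\le1$ and $\mathbb EH\le p_0\le1/e$. Taking $s=1+1/\ln(1/p_0)$ and $s'=2$ gives $\|H_n\|_2\le ep_0\ln(1/p_0)^{n/2}$. A second application gives
$$\|H_n\|_k\le ep_0\big(k\ln(1/p_0)\big)^{n/2}\qquad(k\ge2).\tag{4}$$

**Lemma B.2.** *Let $g_1,\dots,g_d$ be jointly Gaussian standard vectors with $\mathbb Eg_ig_j^\top=\Gamma$ for $i\ne j$, where $\Gamma$ is symmetric with eigenvalues in $[-1/(d-1),\beta]$. Let $0\le H\le1$ have mean $p\le3/d$, and put $a=\mathbb E[H(g_1)g_1]$. Then*
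$$\mathbb E\prod_{i=1}^d(1-H(g_i))\ge(1-p)^d+\binom d2(1-p)^{d-2}a^\top\Gamma a-O(\beta^2\log^2d).$$

*Proof.* Let $K$ be an odd integer in $[\ln d,\ln d+2]$, and let $\omega_k=\mathbb E\prod_{i\le k}H(g_i)$. By the Bonferroni inequalities, the left side is at least
$$\sum_{k=0}^K(-1)^k\binom dk\omega_k.$$
We have $\omega_0=1$ and $\omega_1=p$.

Fix $2\le k\le K$. Since $\beta(d-1)\ge K$, the eigenvalues of $\Gamma/\beta$ lie in $[-1/(k-1),1]$. Thus there are jointly Gaussian standard vectors $g'_1,\dots,g'_k$ with cross-covariance $\Gamma/\beta$. The tuple $(g_i)_{i\le k}$ has the law of $(\sqrt\beta g'_i+\sqrt{1-\beta}\,\xi_i)_{i\le k}$, where the $\xi_i$ are independent standard vectors. Averaging over the $\xi_i$ gives
$$\omega_k=\sum_{n_1,\dots,n_k\ge0}\beta^{(n_1+\dots+n_k)/2}\;\mathbb E\prod_{i=1}^kH_{n_i}(g'_i).$$

There are at most $k^n$ terms of total degree $n$. By Hölder's inequality and (4), their absolute values sum to at most $(3e/d)^k(\beta k^3\ln d)^{n/2}$. Since $\beta K^3\ln d\le1/4$, the series converges absolutely. Terms of odd total degree vanish under the symmetry $g'\mapsto-g'$. Computing degrees zero and two gives
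$$\Big|\omega_k-p^k-\binom k2p^{k-2}a^\top\Gamma a\Big|\le2(3e/d)^k(\beta k^3\ln d)^2.$$

After multiplication by $\binom dk\le d^k/k!$, these errors sum to $O(\beta^2\log^2d)$. Extending the two main sums from $K$ to $d$ changes them by $O\big(d^2\sum_{k\ge K-1}3^k/k!\big)=O(d^{-2})$. The binomial theorem finishes the proof. ∎

### B.3 Functions without influential coordinates

For $h:\mathbb Z_L^R\to\mathbb R$, let $\mathrm{Inf}_r(h)=\mathbb E\,\mathrm{Var}_{y_r}h(y)$ under the uniform measure. Let $T_\eta$ average over resampling each coordinate independently with probability $\eta$. Call $h$ *$\eta$-smooth* if $h=T_\eta h'$ for some $h'$ with $|h'|\le1$. The influences of such a function sum to at most $\max_kk(1-\eta)^{2k}\le1/\eta$.

Draw $y^1,\dots,y^d\in\mathbb Z_L^R$ by sampling $(y^1_r,\dots,y^d_r)\sim\mu$ independently for each $r$. Fix a real orthonormal basis $\chi_1,\dots,\chi_{L-1}$ of the mean-zero functions on $\mathbb Z_L$. Every $h$ expands as a polynomial $\tilde h$ in the variables $\chi_j(y_r)$, with at most one variable per coordinate $r$ in each monomial. Write $\operatorname{lin}h$ for its vector of degree-one coefficients.

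Let $g_1,\dots,g_d$ be centered jointly Gaussian vectors with the same covariances as the vectors $(\chi_j(y^i_r))_{j,r}$. Their cross-covariance $\Gamma$ is block diagonal, with one copy of $Q$ for each coordinate. In particular, Lemma B.2 applies to them.

We use the following case of the multidimensional invariance principle [9, 14].

**Fact B.3.** *Fix $\mu$, $\eta>0$, and a Lipschitz function $\Psi:\mathbb R^d\to\mathbb R$. If $h$ is $\eta$-smooth with all influences at most $\tau$, then*
$$\big|\mathbb E\Psi(h(y^1),\dots,h(y^d))-\mathbb E\Psi(\tilde h(g_1),\dots,\tilde h(g_d))\big|=o(1)$$
*as $\tau\to0$, uniformly in $R$ and $h$.*

Below, $\mathbf 1$ denotes the all-ones string.

**Lemma B.4.** *For every $\eta\in(0,1)$ there is a $\tau=\tau(d,\eta)>0$ with the following property. Let $f,F:\mathbb Z_L^R\to[0,1]$ be $\eta$-smooth with all influences at most $\tau$. Suppose that*
$$F(y)\le G(y):=\sum_{j\in I}f(y-j\mathbf 1)\quad\text{for all }y,\qquad\lambda:=L\,\mathbb Ef\le2.$$
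*Then*
$$\mathbb E\prod_{i=1}^d(1-F(y^i))\ge(1-\lambda/d)^d-O(d^{-6/5}\log^2d).$$

*Proof.* Here $o(1)$ refers to $\tau\to0$ with $d$ and $\eta$ fixed. Let $D=(G-F)/\ell$. This function takes values in $[0,1]$ and is $\eta$-smooth. Its influences are at most $4\tau$, because $\sqrt{\mathrm{Inf}_r}$ is a shift-invariant seminorm. Put
$$\Delta=L\,\mathbb ED=\lambda-d\,\mathbb EF\in[0,2].$$

For $h\in\{f,F,D\}$, let $\bar h$ be $\tilde h$ clipped to $[0,1]$. Fact B.3 with $\Psi(x)=\mathrm{dist}(x_1,[0,1])$ gives $\|\bar h-\tilde h\|_1=o(1)$ in Gaussian space. Also $\|\bar h-\tilde h\|_2\le\|\tilde h\|_2\le1$, so $\|\bar h-\tilde h\|_{4/3}=o(1)$. By Hölder's inequality against unit linear forms, the linear coefficient vector of $\bar h$ is within $o(1)$ of $\operatorname{lin}h$ in Euclidean norm. The means also differ by $o(1)$.

Apply (4) to $\bar f$ with $p_0=3/L$ and to $\bar D$ with $p_0=(\Delta+d^{-2})/L$. For small enough $\tau$, this gives
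$$|\operatorname{lin}f|=O\Big(\frac{\sqrt{\log d}}L\Big),\qquad|\operatorname{lin}D|=O\Big(\frac{(\Delta+d^{-2})\sqrt{\log d}}L\Big).\tag{5}$$

Let $b=\operatorname{lin}G$. In each coordinate, the degree-one part of $G$ is the moving sum of the degree-one part of $f$. Summing Lemma B.1 over the coordinates gives
$$b^\top\Gamma b\ge-32\frac\ell d|\operatorname{lin}f|^2\ge-O\Big(\frac{\log d}{\ell d^3}\Big).$$

Let $a$ be the linear coefficient vector of $\bar F$. We have $|b|\le\ell|\operatorname{lin}f|$ and $|a-b|\le\ell|\operatorname{lin}D|+o(1)$. Moreover, $|a^\top\Gamma a-b^\top\Gamma b|\le\beta|a-b||a+b|$. Thus (5) gives
$$d^2a^\top\Gamma a\ge-O\Big(\frac{\log d}{\ell d}\Big)-O\big(\beta(\Delta+d^{-2})\log d\big).\tag{6}$$

The mean of $\bar F$ is $p=(\lambda-\Delta)/d+o(1)\le3/d$. By convexity and $(1-2/d)^{d-1}\ge1/10$,
$$(1-p)^d\ge(1-\lambda/d)^d+\Delta/10-o(1).\tag{7}$$

Finally, apply Fact B.3 with $\Psi(x)=\prod_i(1-\operatorname{clip}(x_i))$, and then apply Lemma B.2 to $\bar F$. By (6) and (7), the expectation in the statement is at least
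$$(1-\lambda/d)^d+\Delta\Big(\frac1{10}-O(\beta\log d)\Big)-O\Big(\frac{\log d}{\ell d}+\beta^2\log^2d\Big)-o(1).$$
The coefficient of $\Delta$ is positive for large $d$. Both $1/(\ell d)$ and $\beta^2$ are $O(d^{-6/5})$. ∎

### B.4 The reduction

Set $q=3d^2$ and $\eta=1/q$, and take $\tau\le1$ from Lemma B.4. Start from a unique game with $\zeta=\eta\tau^2/(8d^2)$.

We may assume that the endpoint in $W$ of a random edge is uniform. To arrange this, replace each $w$ by $\deg(w)$ copies and spread each of its edges' weights evenly over them. The value of the game does not change.

**Candidates.** The candidates are the triples $(w,y,c)\in W\times\mathbb Z_L^R\times\mathbb Z_{qL}$. For each $(w,y)$, list its triples consecutively in the order $c=0,\dots,qL-1$. The budget $\kappa$ is a $1/L$ fraction of all candidates. Define the *window*
$$J(w,y,c)=\{(w,\,y+c\mathbf 1,\,c+j):j\in I\}.$$
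A window is an interval unless its last coordinate wraps around. For uniform $c$, this has probability less than $1/(dq)$.

**Sets.** Generate a random set as follows.

1. Draw the endpoint $v\in V$ of a random edge. Draw neighbors $w_1,\dots,w_d$ independently from the edge distribution conditioned on $v$.
2. Draw $y^1,\dots,y^d$ as in Section B.3. Resample each entry uniformly and independently with probability $\eta$.
3. Draw independent uniform $c_1,\dots,c_d\in\mathbb Z_{qL}$. Output $\bigcup_iJ(w_i,y^i\circ\pi_{vw_i},c_i)$, where $(y\circ\pi)_r=y_{\pi(r)}$.

Weight each outcome by its probability, and discard outcomes in which a window wraps around. The discarded weight is at most $1/q$. For fixed $d$, this is an instance of $d$-interval coverage that can be built in polynomial time.

**Completeness.** Suppose $\psi$ satisfies a $1-\zeta$ fraction of the edges. Select $(w,y,c)$ when $y_{\psi(w)}\equiv c\pmod L$. This uses exactly $\kappa$ candidates, and it hits $J(w,y,c)$ if and only if $y_{\psi(w)}\in I$.

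Before resampling, exactly one index $i$ has $y^i_{\psi(v)}\in I$, and this index is independent of the neighbors. Its window is hit unless the edge $(v,w_i)$ is unsatisfied or that entry is resampled. Hence
$$\mathrm{OPT}\ge1-\zeta-\eta-1/q\ge1-d^{-2}.$$

**Soundness.** Suppose no labeling satisfies more than a $\zeta$ fraction of the edges, and let $|\mathcal P|\le\kappa$. Restore the discarded outcomes, which can only increase the value of $\mathcal P$. Define
$$f_w(y)=\Pr_c[(w,y+c\mathbf 1,c)\in\mathcal P],\qquad F_w(y)=\Pr_c[\mathcal P\text{ hits }J(w,y,c)].$$
A union bound and the substitution $c'=c+j$ give $F_w(y)\le\sum_{j\in I}f_w(y-j\mathbf 1)$.

For $h\in\{f,F\}$, put
$$h_v(y)=\mathbb E_{w\mid v}(T_\eta h_w)(y\circ\pi_{vw}).$$
These functions are $\eta$-smooth. They satisfy the same inequality, since shifts by $j\mathbf 1$ commute with noise and with permutations of coordinates. The numbers $\lambda_v=L\,\mathbb Ef_v$ satisfy $\mathbb E_v\lambda_v\le1$ by the budget constraint. Conditioned on $v$, the probability that $\mathcal P$ misses the random set is
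$$\mathbb E\prod_i(1-F_v(y^i)),$$
where the $y^i$ are taken before resampling.

Call $v$ *influential* if $\mathrm{Inf}_r(h_v)>\tau$ for some $r$ and some $h\in\{f,F\}$, and label it with such an $r$. By convexity of influence, at least a $\tau/2$ fraction of its neighbors satisfy
$$\mathrm{Inf}_{\pi_{vw}^{-1}(r)}(T_\eta h_w)\ge\tau/2.$$
Each $w$ has at most $4/(\eta\tau)$ coordinates with influence at least $\tau/2$ in $T_\eta f_w$ or $T_\eta F_w$. Label $w$ with a uniformly random one, if any exists. The expected fraction of satisfied edges is at least $\Pr[v\text{ influential}]\cdot\eta\tau^2/8$. Therefore $\Pr[v\text{ influential}]\le d^{-2}$.

Let
$$\Lambda(\lambda)=(1-1/d)^d-(1-1/d)^{d-1}(\lambda-1)$$
be the tangent to $(1-\lambda/d)^d$ at $\lambda=1$. It lies below that function on $[0,2]$, is negative for $\lambda\ge2$, and is at most 1 for $\lambda\ge0$.

If $v$ is not influential, its miss probability is at least $\Lambda(\lambda_v)-O(d^{-6/5}\log^2d)$. This follows from Lemma B.4 when $\lambda_v\le2$ and is trivial otherwise. If $v$ is influential, its miss probability is at least $0\ge\Lambda(\lambda_v)-1$. Since $\Lambda$ is affine and decreasing, averaging over $v$ shows that $\mathcal P$ misses weight at least
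$$(1-1/d)^d-O(d^{-6/5}\log^2d)-d^{-2}.$$
Hence $\mathrm{OPT}\le\alpha_d+O(d^{-6/5}\log^2d)$, which proves Theorem 4.1. ∎
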